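# On the Convergence of Reduced Hessian Methods and the Growth of the Weights in Fletcher's Merit Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We reconsider the reduced Hessian BFGS method with backtracking line search analyzed by Byrd and Nocedal. Their theory for Fletcher's merit function assumes that the penalty weights stay bounded and become large enough. Their local theory also assumes a property of the line search that cannot be enforced. For $C^3$ problems and null space bases that vary in a Lipschitz manner, we remove all three hypotheses near a minimizer satisfying the second order sufficient conditions. Every run that remains in a fixed neighborhood has bounded weights and converges R-linearly, whatever the initial positive definite matrix. With Fletcher's function the rate is multi-step Q-superlinear.

Globally, we consider iterates in a compact set with independent constraint gradients and uniformly positive curvature along the steps. The whole sequence converges if the weights are bounded and its stationary cluster points satisfy the sufficient conditions. We give conditions under which the weights are bounded. We also give an example, exploiting the freedom in the bases and the backtracking, in which the weights diverge and no cluster point is stationary.

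**Key words.** constrained optimization, reduced Hessian methods, BFGS method, successive quadratic programming, exact penalty functions

**AMS subject classification.** 65K05, 90C30, 90C53, 90C55

## 1. Introduction.

This paper concerns reduced Hessian successive quadratic programming (SQP) for the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{subject to}\quad c(x)=0,\tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $c:\mathbf R^n\to\mathbf R^t$, $t<n$, are three times continuously differentiable. The method linearizes the constraints and models the curvature of the Lagrangian along their null space by a BFGS matrix $B_k$. It then searches along the resulting direction until a merit function has been sufficiently reduced.

Coleman and Conn (1984) and Nocedal and Overton (1985) proved two-step Q-superlinear convergence of such methods when $x_1$ and $B_1$ are accurate. Powell and Yuan (1986) treated an SQP line search based on the differentiable penalty function of Fletcher (1973), assuming bounds on the matrices. Byrd and Nocedal (1988), extending Powell (1976), allowed any positive definite $B_1$. They showed that a subsequence of the residuals tends to zero, that local convergence is R-linear, and that with Fletcher's function it is two-step Q-superlinear. These results rest on three hypotheses about the run.

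(a) The weights in Fletcher's function remain bounded (their Theorems 3.7 and 4.4).

(b) These weights eventually exceed an unknown threshold (their Theorems 4.4 and 5.3).

(c) Near the solution, the merit function does not exceed its value at $x_k$ anywhere between $x_k$ and $x_{k+1}$ (their Assumption 4.2, needed also for the $\ell_1$ merit function).

They leave open whether (a) can be proved. The difficulty is a circularity. The weights are bounded if $B_k^{-1}$ is, the usual bound on $B_k^{-1}$ requires a rate of convergence, and the proof of that rate requires a fixed merit function.

Later work has gone in other directions. Biegler, Nocedal and Schmid (1995) and Xie and Byrd (1999) studied cheaper updates and nonorthogonal bases. Liu and Li (2007) obtained global convergence without curvature assumptions by skipping updates. Explicit global rates for BFGS on unconstrained strongly convex problems were given by Rodomanov (2024), by Jin, Jiang and Mokhtari (2024) and, with prescribed steplengths, by Yu, Gao and Luo (2025). Jin and Yu (2027) carried such rates over to linear constraints and feasible iterates. We know of no work that settles (a).

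We assume throughout that the change in the null space basis is at most proportional to the step. Locally, we show that (a), (b) and (c) can all be dropped (Theorems 5.1 and 6.1). A minimizer satisfying the second order sufficient conditions has a neighborhood, independent of $B_1$ and of the weights, in which every run that stays there converges R-linearly with bounded weights. Runs that start close enough, depending on bounds for $B_1$ and $B_1^{-1}$, do stay there. With Fletcher's function the rate is $N$-step Q-superlinear for some $N$, whatever the final weight.

Globally, under compactness, rank and curvature assumptions like those of Byrd and Nocedal, we prove three results.

* If the stationary cluster points satisfy the sufficient conditions, the whole sequence converges R-linearly for the $\ell_1$ function, and for Fletcher's function when (a) holds. Neither (b) nor (c) is used (Theorem 4.1).
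* Suppose the reduced Hessian is positive definite on the region and each basis is chosen closest to its predecessor. Then (a) holds if the steps are eventually short, if the feasible set meets each of its tangent spaces only once in the region, or if a vanishing step bound is imposed (Theorem 4.2).
* In general (a) can fail, and the global convergence theorem of Byrd and Nocedal is false without it (Theorem 4.3).

We break the circularity by bounding the length of the path for *arbitrary* steplengths in $(0,1]$, so that the merit function plays no part. The starting point is the observation of Fletcher (1970) that, on a quadratic, the update moves each relative eigenvalue monotonically toward one. Logarithmic potentials were used by Byrd and Nocedal (1989) and, relative to a moving Hessian, by Rodomanov and Nesterov (2021). We combine the sum of the absolute logarithms of the eigenvalues with a norm of the reduced gradient that depends on $B_k$.

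Section 2 states the algorithm and Section 3 proves the bound on the path. Sections 4, 5 and 6 treat global, local and superlinear convergence.

**Notation.** We write $g=\nabla f$, $A=[\nabla c_1,\dots,\nabla c_t]$ and $L(x,\lambda)=f(x)+\lambda^Tc(x)$. A subscript $k$ denotes evaluation at $x_k$. Also $e_k=x_k-x_*$ and $\sigma_k=\|x_{k+1}-x_k\|$. Norms are Euclidean unless marked, and $\|w\|_M=(w^TMw)^{1/2}$. The letters $C$ and $b$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $f$, $c$ and the data $\Omega,m,a$ of Assumptions 2.1, while $C'$ and $b'$ may also depend on the run.

## 2. The Algorithm and the Merit Functions

Where $A(x)$ has full column rank, let $\lambda(x)=-(A^TA)^{-1}A^Tg$, and let the columns of $Z$ be an orthonormal basis of the null space of $A^T$. Define

$$r=Z^Tg,\qquad W=\nabla^2_{xx}L(x,\lambda(x)),\qquad G=Z^TWZ.$$

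Then $\nabla_xL(x,\lambda(x))=Zr$. A point is *stationary* if $r=0$ and $c=0$. It is a *regular minimizer* if, in addition, the reduced Hessian $G$ is positive definite. Near a regular minimizer $x_*$ there are $\gamma_1,\gamma_2>0$ with

$$\gamma_1\|x-x_*\|\le\|r(x)\|+\|c(x)\|\le\gamma_2\|x-x_*\|\tag{2.1}$$

(Byrd and Nocedal (1988), Lemma 4.1). The following is their algorithm, with least squares multipliers.

**Algorithm 2.1**

Choose $\eta\in(0,\frac12)$, $0<\tau<\tau'<1$, a point $x_1$ and a symmetric positive definite $B_1$. For $k=1,2,\dots$ do the following.

(1) Choose $Z_k$ and set $d_k=h_k+v_k$, where

$$h_k=-Z_kB_k^{-1}r_k,\qquad v_k=-A_k(A_k^TA_k)^{-1}c_k.\tag{2.2}$$

(2) Set the weight of the merit function $\varphi$. Starting from $\alpha=1$, replace $\alpha$ by a number in $[\tau\alpha,\tau'\alpha]$ until

$$\varphi(x_k+\alpha d_k)\le\varphi(x_k)+\eta\alpha D\varphi(x_k;d_k).\tag{2.3}$$

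Call the result $\alpha_k$ and set $x_{k+1}=x_k+\alpha_kd_k$.

(3) Let $s_k=\alpha_kZ_k^Th_k$ and $y_k=Z_k^T[\nabla_xL(x_k+\alpha_kh_k,\lambda_k)-\nabla_xL(x_k,\lambda_k)]$. If $s_k=0$, keep $B_{k+1}=B_k$. Otherwise set

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}.\tag{2.4}$$

We suppose that no iterate is stationary. Note that $B_ks_k=-\alpha_kr_k$, that $g_k^Th_k=-r_k^TB_k^{-1}r_k$, and that $\sigma_k^2=\|s_k\|^2+\alpha_k^2\|v_k\|^2$.

The merit function is either $\phi_\mu=f+\mu\|c\|_1$ or Fletcher's function $\Phi_\nu=f+\lambda^Tc+\frac\nu2\|c\|^2$. The latter is taken to be $+\infty$ where $A$ loses rank. With $\lambda'$ the Jacobian of $\lambda$, the directional derivatives are

$$D\phi_\mu(x_k;d_k)=g_k^Th_k+\lambda_k^Tc_k-\mu\|c_k\|_1,\qquad D\Phi_\nu(x_k;d_k)=g_k^Th_k+c_k^T\lambda_k'd_k-\nu\|c_k\|^2.$$

The weights are also those of Byrd and Nocedal. Given $\rho>0$ and $\nu_0>0$,

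$$\nu_k=\begin{cases}\nu_{k-1}&\text{if }c_k=0\text{ or }\nu_{k-1}\ge\bar\nu_k+\rho,\\ \bar\nu_k+2\rho&\text{otherwise,}\end{cases}\qquad \bar\nu_k=\frac{c_k^T\lambda_k'd_k+\frac12g_k^Th_k}{\|c_k\|^2}.\tag{2.5}$$

Similarly, $\mu_k=\mu_{k-1}$ if $\mu_{k-1}\ge\|\lambda_k\|_\infty+\rho$, and $\mu_k=\|\lambda_k\|_\infty+2\rho$ otherwise. A weight that changes grows by more than $\rho$, so bounded weights are eventually constant. With $p=1$ for $\phi_\mu$ and $p=2$ for $\Phi_\nu$, these rules give

$$-D\varphi(x_k;d_k)\ge\tfrac12r_k^TB_k^{-1}r_k+\rho\|c_k\|^p.\tag{2.6}$$

**Assumptions 2.1**

(1) The iterates lie in a compact set $\Omega$ on which $A$ has full column rank.

(2) There is $m>0$ such that $y_k^Ts_k\ge m\|s_k\|^2$ for all $k$.

(3) There is $a>0$ such that $\|Z_{k+1}-Z_k\|\le a\sigma_k$ for all $k$.

Condition (1) makes $\{\mu_k\}$ bounded. Condition (3) is the property of the procedure of Gill et al. (1985) quoted in §5.1 of Byrd and Nocedal (1988). In Theorem 4.2 we shall need more, namely

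$$\|Z_{k+1}^TZ_k-I\|\le a\sigma_k^2.\tag{2.7}$$

Both (3) and (2.7) hold if $Z_{k+1}$ is a basis closest to $Z_k$ in the Frobenius norm. For then $M=Z_{k+1}^TZ_k$ is symmetric positive semidefinite. If $\Pi_k$ is the orthogonal projector onto the null space of $A_k^T$, then

$$0\preceq I-M\preceq I-M^2=Z_k^T(I-\Pi_{k+1})Z_k\preceq\|\Pi_{k+1}-\Pi_k\|^2I,$$

and $\|Z_{k+1}-Z_k\|^2=2\|I-M\|$. The projector is Lipschitz on $\Omega$.

**Lemma 2.1** *Under conditions (1) and (3), for any $\alpha_k\in(0,1]$,*

$$\|c_{k+1}-(1-\alpha_k)c_k\|\le C\sigma_k^2,\qquad\|y_k-G_ks_k\|\le C\|s_k\|^2,\qquad\|G_{k+1}-G_k\|\le C\sigma_k,\tag{2.8}$$

$$\|r_{k+1}-r_k-y_k\|\le\|(Z_{k+1}^TZ_k-I)r_k\|+C(\alpha_k\|c_k\|+\sigma_k^2).\tag{2.9}$$

**Proof:** The bounds (2.8) follow from Taylor's theorem, the identity $A_k^Td_k=-c_k$, and the Lipschitz continuity of $W$ on $\Omega$. Since $Z_{k+1}^TA_{k+1}=0$,

$$r_{k+1}=Z_{k+1}^T\nabla_xL(x_{k+1},\lambda_k)=Z_{k+1}^TZ_kr_k+Z_{k+1}^TW_k(Z_ks_k+\alpha_kv_k)+O(\sigma_k^2).$$

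Replacing $Z_{k+1}$ by $Z_k$ in the second term costs $O(\sigma_k^2)$, and (2.9) follows. □

**Lemma 2.2** *Let Assumptions 2.1 hold and let $\beta>0$. On the iterations with $s_k^TB_ks_k\ge\beta\|s_k\|^2$, the direction $d_k$ is bounded and $\bar\nu_k$ is bounded above. If the weights are bounded, there is $b'\in(0,1]$ such that, on these iterations, $-D\varphi(x_k;d_k)\ge b'\|d_k\|^2$ and (2.3) holds for all $\alpha\le b'$. In particular $\alpha_k\ge\tau b'$.*

**Proof:** We have $\beta\|h_k\|^2\le-g_k^Th_k\le\|r_k\|\|h_k\|$ and $\|v_k\|\le C\|c_k\|$, so $d_k$ is bounded. The numerator of $\bar\nu_k$ is at most

$$C\|c_k\|(\|h_k\|+\|c_k\|)-\tfrac\beta2\|h_k\|^2\le C(1+1/\beta)\|c_k\|^2.$$

The bound on $D\varphi$ follows from (2.6). For bounded weights and $\alpha$ below a fixed number, Taylor's theorem gives $\varphi(x_k+\alpha d_k)\le\varphi(x_k)+\alpha D\varphi(x_k;d_k)+C'\alpha^2\|d_k\|^2$. This proves the rest. □

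We also use Theorem 2.1 of Byrd and Nocedal (1989). It shows that if $y_j^Ts_j\ge m\|s_j\|^2$ and $\|y_j\|^2\le My_j^Ts_j$ for all $j$, then there are $\beta_1,\beta_2,\beta_3>0$ such that, for every $k$, at least half of the indices $j\le k$ satisfy

$$s_j^TB_js_j\ge\beta_1\|s_j\|\|B_js_j\|,\qquad\beta_2\|s_j\|\le\|B_js_j\|\le\beta_3\|s_j\|.$$

(Indices with $s_j=0$ qualify trivially.) Its hypotheses follow from Assumptions 2.1 and (2.8). We call these iterations *good*. They satisfy

$$s_j^TB_js_j\ge b'\|s_j\|^2,\qquad r_j^TB_j^{-1}r_j\ge b'\|r_j\|^2.\tag{2.10}$$

## 3. The Length of the Path

Until Corollary 3.5, the numbers $\alpha_k\in(0,1]$ are arbitrary and no merit function is required to decrease.

### 3.1 A Property of the BFGS Update

For symmetric positive definite $B$ and $E$, let $\xi_1\le\xi_2\le\cdots$ be the eigenvalues of $E^{-1}B$, and define

$$\psi(B,E)=\sum_i|\log\xi_i|.$$

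By the minimax characterization of eigenvalues,

$$e^{-\epsilon}E\preceq F\preceq e^\epsilon E\quad\Longrightarrow\quad|\psi(B,E)-\psi(B,F)|\le(n-t)\epsilon.\tag{3.1}$$

The bound is uniform in $B$, which is the reason for this choice of $\psi$.

**Lemma 3.1** *Let $B_+$ be the BFGS update of $B$ with $s\ne0$ and $y=Es$, and let $\delta=\psi(B,E)-\psi(B_+,E)$. Then*

$$\delta\ge|\log(s^TBs/y^Ts)|.\tag{3.2}$$

*If $\delta\le1$, $\alpha\in(0,1]$ and $r=-Bs/\alpha$, then, with an absolute constant $C$,*

$$\|s\|_E\le C\alpha\|r\|_{(B+E)^{-1}},\qquad\|r+y\|_{(B_++E)^{-1}}\le\left(1-\tfrac\alpha2+C\delta\right)\|r\|_{(B+E)^{-1}},\tag{3.3}$$

$$\|Bs-y\|^2_{(B_++E)^{-1}}\le C\delta\|s\|_E^2.\tag{3.4}$$

**Proof:** After a linear change of variables and a scaling of $s$, we may take $E=I$ and $s=y=(1,0,\dots,0)^T$. Then

$$B=\begin{bmatrix}q&w^T\\w&S+ww^T/q\end{bmatrix},\qquad B_+=\begin{bmatrix}1&0\\0&S\end{bmatrix},\qquad q=s^TBs.$$

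Since $S^{-1}$ is a principal submatrix of $B^{-1}$, the ordered eigenvalues $\zeta_i$ of $S$ satisfy $\zeta_{i-1}\le\xi_i\le\zeta_i$, where $\zeta_0=0$ and $\zeta_{n-t}=\infty$. The $i$th eigenvalue $\xi_i^+$ of $B_+$ is the point of $[\zeta_{i-1},\zeta_i]$ nearest to $1$. It therefore lies between $\xi_i$ and $1$, and so

$$\delta=\sum_i|\log\xi_i-\log\xi_i^+|.$$

As functions of $\log\xi$, both $\log\xi$ and $\log(1+\xi)$ have Lipschitz constant one. Hence the ratios $\det B/\det B_+=q$ and $\vartheta=\det(I+B)/\det(I+B_+)$ lie in $[e^{-\delta},e^\delta]$. This proves (3.2).

Let $\beta=w^T(I+S)^{-1}w$. Since $I+B=\operatorname{diag}(1,I+S)+(Bs)(Bs)^T/q$, the rank one formulas for the determinant and the inverse give

$$\vartheta=\tfrac12(1+q+\beta/q),\qquad\alpha^2\|r\|^2_{(I+B)^{-1}}=\frac{q^2+\beta}{2\vartheta}\ge\tfrac12e^{-3\delta}.$$

The first part of (3.3) follows. For $\delta\le1$ we also get $|q-1|\le C\delta$ and $\beta=q(2\vartheta-1-q)\le C\delta$. Finally,

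$$\alpha^2\|r+y\|^2_{(I+B_+)^{-1}}=\|Bs-\alpha y\|^2_{(I+B_+)^{-1}}=\tfrac12(q-\alpha)^2+\beta.$$

Taking $\alpha=1$ gives (3.4). In general, the square of the ratio of the two norms in the second part of (3.3) is at most $e^{3\delta}[(q-\alpha)^2+2\beta]\le1-\alpha+C\delta$. Now use $\sqrt{1+x}\le1+x/2$. □

### 3.2 The Main Estimate

We need a positive definite matrix with which to compare $B_k$. Let

$$F_k=G_k+\max\{0,\,m-\xi_{\min}(G_k)\}I,$$

where $\xi_{\min}$ is the least eigenvalue. Then $mI\preceq F_k\preceq CI$ and $\|F_{k+1}-F_k\|\le C\sigma_k$.

Let $E_k$ be the BFGS update of $F_k$ with $(s_k,y_k)$, or $F_k$ itself if $s_k=0$. Then $E_ks_k=y_k$, $\|E_k\|\le C$ and $\det E_k\ge b$, so $E_k\succeq bI$. If $G_k\succeq mI$ and $s_k\neq0$, then

$$E_k-F_k=\frac{y_ky_k^T}{y_k^Ts_k}-\frac{(G_ks_k)(G_ks_k)^T}{s_k^TG_ks_k},$$

which has norm at most $C\sigma_k$ by (2.8). Consequently

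$$e^{-\epsilon_k}E_k\preceq F_k,\,F_{k+1}\preceq e^{\epsilon_k}E_k,\qquad\epsilon_k=\begin{cases}C\sigma_k&\text{if }G_k\succeq mI,\\C&\text{otherwise.}\end{cases}\tag{3.5}$$

**Definition 3.1** *Given $\Delta\in(0,1]$, iteration $k$ is* tame *if*

$$G_k\succeq mI,\qquad\sigma_k\le\Delta,\qquad\|(Z_{k+1}^TZ_k-I)r_k\|\le\Delta\sigma_k.$$

*It is* exceptional *if it is not tame and $s_k^TB_ks_k\ge\Delta\|s_k\|^2$. Among the first $k$ iterations, $U_k$ is the number that are not tame and $X_k$ is the number that are exceptional.*

By Assumption 2.1(3), the last condition for tameness holds whenever $a\|r_k\|\le\Delta$. Put

$$\psi_k=\psi(B_k,F_k),\qquad\delta_k=\psi(B_k,E_k)-\psi(B_{k+1},E_k)\ge0,\qquad\Lambda_k=\sum_{j\le k}\sigma_j.$$

From (3.1) and (3.5), $\psi_{j+1}\le\psi_j-\delta_j+2(n-t)\epsilon_j$. Summing, we obtain

$$\psi_{k+1}+\sum_{j\le k}\delta_j\le\psi_1+C(\Lambda_k+U_k),\tag{3.6}$$

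where $C$ does not depend on $\Delta$. Thus the matrices can deteriorate only as the path lengthens or on iterations that are not tame. The next lemma shows that a tame step is paid for by a decrease in the residual. Let $\varrho_k=\|r_k\|_{(B_k+F_k)^{-1}}$ and $R_k=\varrho_k+K\|c_k\|$.

**Lemma 3.2** *Under Assumptions 2.1 there are constants $K\ge1$, $C_1$ and $\Delta_1>0$ such that, if $\Delta\le\Delta_1$, iteration $k$ is tame and $\delta_k\le1$, then*

$$\sigma_k\le C_1\alpha_kR_k,\qquad R_{k+1}\le\left(1-\tfrac14\alpha_k+C_1(\delta_k+\sigma_k)\right)R_k.\tag{3.7}$$

**Proof:** By (3.5), replacing $E_k$ by $F_k$ or $F_{k+1}$ changes the norms in (3.3) by factors of at most $1+C\sigma_k$. Hence $\|s_k\|\le C\alpha_k\varrho_k$, and so $\sigma_k\le C\alpha_kR_k$ for every $K\ge1$. From (3.3), (2.9) and $F_{k+1}\succeq mI$,

$$\varrho_{k+1}\le\left(1-\tfrac12\alpha_k+C\delta_k+C\sigma_k\right)\varrho_k+C_2\alpha_k\|c_k\|+C\Delta\sigma_k.$$

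These relations also hold if $s_k=0$, when $r_k=y_k=0$. Take $K=\max\{1,2C_2\}$ and add $K$ times the inequality $\|c_{k+1}\|\le(1-\alpha_k)\|c_k\|+C\Delta\sigma_k$. This gives

$$R_{k+1}\le\left(1-\tfrac12\alpha_k+C\delta_k+C\sigma_k\right)R_k+C\Delta\sigma_k.$$

For small $\Delta$ the last term is at most $\frac14\alpha_kR_k$. □

**Theorem 3.3** *Under Assumptions 2.1 there are $\Delta>0$ and $C$, depending only on $f,c,\Omega,m,a$, such that for any steplengths in $(0,1]$ and any $k$,*

$$\Lambda_k+U_k+\psi_{k+1}+\sum_{j\le k}\delta_j\le C\,\big(1+\psi(B_1,I)+X_k\big).$$

**Proof:** Let $\Delta\le\Delta_1$ and $\epsilon\in(0,1]$. The constants below are independent of both. Divide the tame indices $j\le k$ with $\delta_j\le1$ into the set $T_1$, where $R_j\le\epsilon$, and the set $T_2$, where $R_j>\epsilon$. The remaining indices number at most $U_k+\sum\delta_j$, and their steps have total length at most $CU_k+\Delta\sum\delta_j$.

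To treat $T_1$, let $\tilde R_j=\min\{R_j,\epsilon\}$. For $j\in T_1$, (3.7) gives

$$\tilde R_{j+1}-\tilde R_j\le-\frac{\sigma_j}{4C_1}+C_1\epsilon(\delta_j+\sigma_j).$$

The same difference is at most $0$ for $j\in T_2$, and at most $\epsilon$ for the remaining indices. Summing,

$$\sum_{j\in T_1}\sigma_j\le C\epsilon\Big(1+U_k+\Lambda_k+\sum_{j\le k}\delta_j\Big).\tag{3.8}$$

To treat $T_2$, we use the auxiliary function $P=f+(1+\max_\Omega\|\lambda\|)\|c\|$. We have $g_j^Td_j=-r_j^TB_j^{-1}r_j+\lambda_j^Tc_j$ and $r_j^TB_j^{-1}r_j\ge\varrho_j^2$. Thus Taylor's theorem gives, for every $j$,

$$P(x_{j+1})-P(x_j)\le-\alpha_j(\varrho_j^2+\|c_j\|)+C\sigma_j^2.$$

For $j\in T_2$, one of $\varrho_j$ and $K\|c_j\|$ is at least $R_j/2$. Hence

$$\alpha_j(\varrho_j^2+\|c_j\|)\ge\frac{\epsilon\alpha_jR_j}{4K}\ge\frac{\epsilon\sigma_j}{4KC_1}.$$

Since $P$ is bounded on $\Omega$ and $\sum\sigma_j^2\le\Delta\Lambda_k+CU_k$, we find that

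$$\sum_{j\in T_2}\sigma_j\le\frac C\epsilon(1+U_k+\Delta\Lambda_k).\tag{3.9}$$

Adding the three contributions and using (3.6),

$$\Lambda_k\le C\Big(\epsilon+\frac\Delta\epsilon\Big)\Lambda_k+\frac C\epsilon(1+\psi_1+U_k).$$

Fix $\epsilon$, and then $\Delta_2\le\Delta_1$, so that the coefficient of $\Lambda_k$ on the right is at most $\frac12$ for all $\Delta\le\Delta_2$. With (3.6) we conclude that

$$\Lambda_k+\psi_{k+1}+\sum_{j\le k}\delta_j\le C_3(1+\psi_1+U_k),\tag{3.10}$$

where $C_3$ is independent of $\Delta\le\Delta_2$.

Now choose $\Delta\le\Delta_2$ with $\log(m/\Delta)\ge2C_3$. An iteration that is neither tame nor exceptional has $s_j^TB_js_j/y_j^Ts_j<\Delta/m$, so $\delta_j\ge2C_3$ by (3.2). Then (3.10) gives $U_k-X_k\le\frac12(1+\psi_1+U_k)$, that is, $U_k\le2X_k+1+\psi_1$. Substitute this in (3.10), and note that $\psi_1\le\psi(B_1,I)+C$. □

From now on $\Delta$ has this value. The estimate for index $k$ uses Assumptions 2.1 only up to $x_{k+1}$.

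### 3.3 Convergence

**Theorem 3.4** *Let Assumptions 2.1 hold, with any steplengths in $(0,1]$, and suppose that only finitely many iterations are exceptional. Then $x_k\to x_*$ for some $x_*$, $Z_k\to Z_*$, $G_k\to G_*\succeq mI$, the matrices $B_k$ and $B_k^{-1}$ are bounded, and*

$$\|(B_k-G_*)s_k\|=o(\|s_k\|).\tag{3.11}$$

*If also $\sum\alpha_k=\infty$, then $x_*$ is a regular minimizer and*

$$\|e_k\|\le C'\exp\Big(-\tfrac14\sum_{j<k}\alpha_j\Big).\tag{3.12}$$

**Proof:** By Theorem 3.3, $\sum(\sigma_k+\delta_k)<\infty$, the sequence $\{\psi_k\}$ is bounded, and all late iterations are tame. This gives the limits and the bounds on the matrices. Relation (3.11) follows from (3.4) and (2.8), since $\delta_k\to0$.

For large $k$, (3.7) gives $R_{k+1}\le R_k\exp(-\frac14\alpha_k+C_1(\delta_k+\sigma_k))$. Therefore

$$\|r_k\|+\|c_k\|\le C'R_k\le C'\exp\Big(-\tfrac14\sum_{j<k}\alpha_j\Big).$$

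If $\sum\alpha_k=\infty$, then $x_*$ is stationary, and (2.1) gives (3.12). □

We say that a run of Algorithm 2.1 *converges regularly* if all of the following hold:

* the weight is eventually constant and $\inf\alpha_k>0$;
* $B_k$ and $B_k^{-1}$ are bounded;
* $x_k$ converges R-linearly to a regular minimizer $x_*$;
* $Z_k\to Z_*$ and (3.11) holds.

**Corollary 3.5** *Under Assumptions 2.1, a run of Algorithm 2.1 with either merit function converges regularly if only finitely many of its iterations are exceptional.*

**Proof:** By Theorem 3.4, $B_k^{-1}$ is bounded, so Lemma 2.2 applies to every iteration with a single $\beta$. It shows first that the weights are bounded, and then that $\inf\alpha_k>0$. Now apply (3.12). □

## 4. Global Behavior of the Algorithm

### 4.1 Bounded Weights

Our first result concerns the whole sequence. It makes no assumption on the values of the merit function between iterates, nor on the size of the final weight.

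**Theorem 4.1** *Let Assumptions 2.1 hold, and suppose that every stationary cluster point of $\{x_k\}$ is a regular minimizer. If Algorithm 2.1 uses the $\ell_1$ merit function, or uses Fletcher's function and the weights are bounded, then it converges regularly.*

**Proof:** For large $k$ the merit function is fixed, and $\varphi_k=\varphi(x_k)$ decreases to a finite limit $\varphi_\infty$. By (2.6), (2.10) and Lemma 2.2, the late good iterations satisfy

$$\varphi_k-\varphi_{k+1}\ge b'(\|r_k\|^2+\|c_k\|^p).\tag{4.1}$$

The good iterates therefore approach the set $\Sigma$ of stationary cluster points. This set is compact and, by (2.1), discrete, so it is finite. Each $x_*\in\Sigma$ has $\varphi(x_*)=\varphi_\infty$.

At such a point $\nabla\Phi_\nu(x_*)=0$ and $\nabla_xL(x_*,\lambda(x_*))=0$. Also $\phi_\mu(x)\le L(x,\lambda(x_*))+C'\|c(x)\|$. Using (2.1), we see that for either merit function and $x$ near $\Sigma$,

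$$\varphi(x)-\varphi_\infty\le C'(\|r(x)\|^2+\|c(x)\|^p).$$

With (4.1), this shows that every late good iteration reduces $\varphi_k-\varphi_\infty$ by a fixed factor. At least half of the iterations are good, so $\varphi_k-\varphi_\infty\le C'\theta^k$ for some $\theta<1$.

Reduce $m$, if necessary, so that $G\succeq2mI$ on $\Sigma$, and let $\Delta$ be the corresponding constant of Theorem 3.3. Consider the late iterations with $s_k^TB_ks_k\ge\Delta\|s_k\|^2$. By Lemma 2.2, (2.3) and (2.6), they satisfy

$$\|d_k\|^2+r_k^TB_k^{-1}r_k+\|c_k\|^p\le C'\theta^k.$$

By (2.4), $\operatorname{tr}B_{k+1}\le\operatorname{tr}B_k+C$, and hence $\|r_k\|^2\le C'k\theta^k$. Along these iterations, then, $\sigma_k$, $r_k$ and $c_k$ tend to zero and $x_k$ approaches $\Sigma$. They are thus eventually tame. So only finitely many iterations are exceptional, and Corollary 3.5 applies. □

### 4.2 Boundedness of Fletcher's Weights

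When the reduced Hessian is positive definite on $\Omega$ and (2.7) holds, only long steps can make the weights diverge.

**Theorem 4.2** *Let Assumptions 2.1 and (2.7) hold, and let $G$ be positive definite at every point of $\Omega$. There is $\bar\sigma>0$, depending only on $f,c,\Omega,m,a$, such that Algorithm 2.1 with Fletcher's function converges regularly, and in particular has bounded weights, in each of the following cases.*

*(i) $\sigma_k\le\bar\sigma$ for all large $k$.*

*(ii) Whenever $x,x'\in\Omega$ are feasible and $A(x)^T(x'-x)=0$, we have $x'=x$.*

*(iii) The line search also rejects trial steps with $\alpha\|d_k\|>\gamma/\sqrt k$, where $\gamma>0$ is any constant. This extra test is then active only finitely often.*

Condition (ii) holds, for example, if some linear combination of the constraints is strictly convex. This is the case for spherical and orthonormality constraints.

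**Proof:** Reduce $m$ so that $G\succeq mI$ on $\Omega$, and let $\bar\sigma=\Delta/(1+a\max_\Omega\|g\|)$. By (2.7), every iteration with $\sigma_k\le\bar\sigma$ is tame. Thus (i) follows from Corollary 3.5.

For (ii), by Theorem 4.1 it suffices to exclude $\nu_k\to\infty$. Suppose that this occurs, and define

$$V_k=\frac{\Phi_0(x_k)-\min_\Omega\Phi_0}{\nu_k}+\tfrac12\|c_k\|^2\ge0.$$

The weights do not decrease, so (2.3) gives

$$V_{k+1}\le V_k+\eta\alpha_kD\Phi_{\nu_k}(x_k;d_k)/\nu_k.$$

Hence $V_k$ converges, and $\|c_k\|$ tends to a limit $\bar c$. On the good iterations $d_k$ is bounded, so $D\Phi_{\nu_k}(x_k;d_k)/\nu_k\to-\bar c^{\,2}$. The functions $\Phi_{\nu_k}/\nu_k$ have uniformly bounded Hessians near $\Omega$. If $\bar c>0$, the steplengths of the good iterations are therefore bounded away from zero, and $V_k\to-\infty$. This is impossible, so $c_k\to0$.

Since $A_k^T(x_{k+1}-x_k)=-\alpha_kc_k\to0$, condition (ii) shows that every cluster point $(x,x')$ of $(x_k,x_{k+1})$ has $x=x'$. Thus $\sigma_k\to0$, and (i) contradicts $\nu_k\to\infty$.

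In case (iii) all late iterations are tame. By Theorem 3.4 and Lemma 2.2, the matrices, their inverses, the directions and the weights are bounded, and (2.3) holds for all $\alpha\le b'$. Hence $\alpha_k\ge b'/\sqrt k$. Then (3.12) gives $\|d_k\|\le C'\|e_k\|\le C'e^{-b'\sqrt k}$, which is eventually less than $\gamma/\sqrt k$. From then on the run is one of Algorithm 2.1, and (i) applies. □

### 4.3 An Example of Failure

Cycles of the unconstrained BFGS method on nonconvex functions were constructed by Dai (2002) and Mascarenhas (2004). In the following example the reduced Hessian is positive definite, and the cycle is sustained by the rule (2.5).

**Theorem 4.3** *Let $\eta\in(0,\frac12)$, $\rho>0$, $\nu_0>0$, $\tau\le\frac14$ and $\tau'\ge\frac12$. There is a problem with $n=3$, $t=1$, $f$ quadratic and $c\in C^\infty$, and a run of Algorithm 2.1 with Fletcher's function, for suitable $x_1$, $B_1$, bases and backtracking factors, with the following properties. Assumptions 2.1 and (2.7) hold, $\Omega$ is convex, and $G$ is positive definite on $\Omega$. Nevertheless $\nu_k\to\infty$ and $\|r_k\|\ge\frac34$ for all $k$.*

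**Proof:** *The problem.* Write $x=(u,z)\in\mathbf R^2\times\mathbf R$. For a large number $\kappa$, to be fixed below, let $H=\operatorname{diag}(\kappa^2,1)$, $f_0(u)=\frac12u^THu$ and

$$P=(0,1),\quad Q=\Big(0,1-\frac1{4\kappa^2}\Big),\quad S=\Big(\frac1{2\kappa},\frac45\Big),\quad T=\Big(\frac2{5\kappa},\frac45\Big).$$

These points are the vertices of their convex hull $\mathcal P$. Hence there is $d>0$ such that $\operatorname{dist}(2V'-V,\mathcal P)\ge4d$ for any two distinct vertices $V,V'$.

Choose a smooth function $w(u)$ that equals $0$ where $\operatorname{dist}(u,\mathcal P)\le d$ and equals $1$ where $\operatorname{dist}(u,\mathcal P)\ge2d$. Choose a smooth $\omega(u)$ with $1\le\omega\le\sqrt{11/10}$ that equals $\sqrt{11/10}$ near $T$. Let $\omega$ equal $1$ outside a closed disc about $T$ of radius less than $d$ containing no other vertex. Define

$$f(x)=f_0(u)-zu_2,\qquad c(x)=\omega(u)z+w(u).$$

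Since $\partial c/\partial z\ge1$, $A$ has full rank everywhere. For $u$ near a vertex, $A=(0,0,\omega)^T$ and

$$\lambda=u_2/\omega,\qquad v=(0,0,-z)^T,\qquad\Phi_\nu=f_0(u)+\tfrac\nu2c^2.\tag{4.2}$$

Where $\operatorname{dist}(u,\mathcal P)>2d$ and $z\ge0$,

$$\Phi_\nu=f_0(u)+u_2+\tfrac\nu2(1+z)^2\ge\tfrac12(\nu-1).\tag{4.3}$$

*Steering by the basis.* Let $u$ and $u+\tilde s$ be near distinct vertices. Put $\tilde r=Hu-(0,z)^T$, $\tilde y=H\tilde s$ and $\chi=-\tilde r^T\tilde s/(\|\tilde r\|\|\tilde s\|)$. Suppose that $\chi>0$, $\operatorname{tr}B_k\ge1$ and $\det B_k\le\chi^2/4$. Then there are positive numbers $\xi\ge\xi'$ with

$$\xi+\xi'=\operatorname{tr}B_k,\qquad\xi\xi'=\det B_k/\chi^2,\qquad\xi\ge\tfrac12,\qquad\xi'\le2\det B_k/\chi^2.$$

If $\tilde n$ is a unit normal to $\tilde s$, the matrix $\xi\tilde r\tilde r^T/\|\tilde r\|^2+\xi'\tilde n\tilde n^T$ has the same trace and determinant as $B_k$. It therefore equals $OB_kO^T$ for an orthogonal $O$. Choose $Z_k=\begin{bmatrix}O\\0\end{bmatrix}$. Then the steplength

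$$\alpha=\xi\,|\tilde r^T\tilde s|/\|\tilde r\|^2\tag{4.4}$$

takes $(u,z)$ to $(u+\tilde s,(1-\alpha)z)$, with $Os_k=\tilde s$ and $Oy_k=\tilde y$. The update gives

$$\operatorname{tr}B_{k+1}=\xi'+\frac{\|\tilde y\|^2}{\tilde y^T\tilde s}\in[1,\kappa^2+1],\qquad\frac{\det B_{k+1}}{\det B_k}=\frac{\tilde y^T\tilde s}{\alpha|\tilde r^T\tilde s|}.\tag{4.5}$$

Thus $\xi$ differs from the preceding value of $\|\tilde y\|^2/\tilde y^T\tilde s$ only by the difference of two successive values of $\xi'$. When $z$ and the numbers $\xi'$ are set to zero, the leading terms as $\kappa\to\infty$ are as follows.

| step | $-\tilde r^T\tilde s$ | $\Vert\tilde r\Vert^2$ | $\tilde y^T\tilde s$ | $\Vert\tilde y\Vert^2/\tilde y^T\tilde s$ | $\alpha$ |
|---|---|---|---|---|---|
| $P\to Q$ | $1/(4\kappa^2)$ | $1$ | $1/(16\kappa^4)$ | $1$ | $25/116$ after $S$; $1/5$ after $T$ |
| $Q\to S$ | $1/5$ | $1$ | $29/100$ | $25\kappa^2/29$ | $1/5$ |
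| $S\to P$ | $9/100$ | $\kappa^2/4$ | $29/100$ | $25\kappa^2/29$ | $9/29$ |
| $Q\to T$ | $1/5$ | $1$ | $1/5$ | $4\kappa^2/5$ | $1/5$ |
| $T\to P$ | $0$ | $4\kappa^2/25$ | $1/5$ | $4\kappa^2/5$ | see below |

By (4.5), the loop $Q\to S\to P\to Q$ multiplies the determinant by $O(\kappa^{-2})$. Fix $\kappa$ so that this factor is less than $2^{-43}$ and the steplengths in the first four rows lie in $(\frac16,\frac13)$. These strict inequalities persist when $z$, the numbers $\xi'$ and a displacement of $P$ are small. In the rest of the proof, $j_0$ is a large integer, and $C$ and $b$ do not depend on $j_0$ or $j$.

*The stages.* The run consists of stages $j=j_0,2j_0,4j_0,\dots$. Stage $j$ begins at a point $(T,z)$, with

$$8^{-j}\le z\le8^{-j_0},\qquad\det B\le2^{-22j},\qquad1\le\operatorname{tr}B\le\kappa^2+1.\tag{4.6}$$

Initially we take $z=8^{-j_0}$ and $B_1=\operatorname{diag}(1,2^{-22j_0})$. The stage has $3j$ steps: first $T\to P'\to Q$, then $j-1$ loops $Q\to S\to P\to Q$, and finally $Q\to T$. Here

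$$P'=(0,1+\zeta),\qquad\zeta=\frac{z/5-\pi}{4/5-z}\in(0,z),\qquad\pi=2^{-7j}z\ge2^{-10j}.$$

On the first step $\tilde r^T\tilde s=-\pi$. Hence $\chi\ge b\pi$ and $\det B/\chi^2\le C2^{-2j}$, so the steering is possible. By (4.4) and (4.5), $b\pi\le\alpha\le C\pi$, and the new determinant is at most $C2^{-2j}$. By (2.5) and (4.2), the weight on this step satisfies

$$\nu c^2\ge\frac{z\tilde s_2-\pi/2}{\alpha}\ge\frac z{6\alpha}\ge b\,2^{7j}.$$

On the other steps $\chi\ge b$. By induction along the stage, the determinant and $\xi'$ remain at most $C2^{-2j}$, and $\alpha\in(\frac16,\frac13)$. At the end of the stage the determinant is at most $C2^{-2j}2^{-43(j-1)}\le2^{-44j}$. During the stage $z$ decreases by a factor of at most $8^j$. Therefore (4.6) holds with $2j$ in place of $j$. Since the weights never decrease, we also have

$$\nu c^2\ge b\,2^{7j}64^{-j}=b\,2^j\quad\text{throughout stage }j.\tag{4.7}$$

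*The line search.* Let $c_+$ be the constraint value after a prescribed step. By (4.2), test (2.3) reads

$$f_0(u+\tilde s)-f_0(u)-\eta\nabla f_0(u)^T\tilde s\le\tfrac12\nu c^2\left[1-2\eta\alpha-(c_+/c)^2\right].$$

On the first step of a stage, $(c_+/c)^2\le\frac{10}{11}$ and $\alpha$ is small. On the others, $(c_+/c)^2\le\frac{11}{10}(1-\alpha)^2$ and $\alpha\in(\frac16,\frac13)$. In both cases the bracket is at least $\frac1{18}$. The left side is bounded, so by (4.7) the step is accepted.

Every $\alpha\in(0,\frac12]$ is a product of factors in $[\frac14,\frac12]$. The line search can therefore reach $\alpha$ after trying only values in $[2\alpha,1]$. Those trial points have $z\ge0$ and first components $u+\theta\tilde s$ with $\theta\ge2$. The convex function $\theta\mapsto\operatorname{dist}(u+\theta\tilde s,\mathcal P)$ is at most $d$ at $\theta=1$ and at least $3d$ at $\theta=2$. So (4.3) applies at all of these points. Since $\Phi_\nu(x_k)\le C+\nu z^2$, with $\nu$ large and $z$ small, they are all rejected.

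*The hypotheses.* Let $\Omega=\{u:\operatorname{dist}(u,\mathcal P)\le d/2\}\times[0,8^{-j_0}]$. On its face $z=0$ the reduced Hessian is similar to $H$, so $G$ is positive definite on $\Omega$ for large $j_0$. We have $y_k^Ts_k\ge\|s_k\|^2$. Since $\sigma_k\ge1/(4\kappa^2)$, Assumption 2.1(3) and (2.7) hold for a suitable $a$. Finally $\|r_k\|\ge u_2-z\ge\frac34$, and $\nu_k\to\infty$ by (4.7). □

The example satisfies every hypothesis of Theorem 3.7 of Byrd and Nocedal (1988) except the boundedness of $\bar\nu_k$. It also shows that the restrictions (i)–(iii) cannot simply be deleted from Theorem 4.2.

## 5. Local Convergence

Near a regular minimizer, no hypothesis on the weights or on the line search is required, and (2.7) is not needed.

**Theorem 5.1** *Let $x_*$ be a regular minimizer and let the bases satisfy Assumption 2.1(3). There is $\epsilon>0$, depending only on $f,c,x_*,a$, such that the following hold for Algorithm 2.1 with either merit function.*

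*(i) If $B_{k_0}$ is positive definite and $\|x_k-x_*\|\le\epsilon$ for all $k\ge k_0$, then the run converges regularly to $x_*$. In particular the weights are bounded.*

*(ii) For each $\kappa\ge1$ there is $\epsilon_\kappa>0$, independent of the weights, such that the hypothesis of (i) holds whenever $\|x_{k_0}-x_*\|\le\epsilon_\kappa$ and $\kappa^{-1}I\preceq B_{k_0}\preceq\kappa I$.*

**Proof:** We may take $k_0=1$. Choose $m>0$ and a closed ball $\Omega$ about $x_*$ on which $A$ has full rank, (2.1) holds and $G\succeq2mI$. By (2.8), if the ball is small enough, $y_k^Ts_k\ge m\|s_k\|^2$ whenever $x_k,x_{k+1}\in\Omega$.

Let $\Delta$ be given by Theorem 3.3. Choose $\epsilon\le\Delta/2$ so that the ball of radius $\epsilon$ about $x_*$ lies in $\Omega$ and $a\|r\|\le\Delta$ on it. Every iteration that begins and ends in this smaller ball is tame. Part (i) follows from Corollary 3.5, since by (2.1) the only stationary point in $\Omega$ is $x_*$.

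For (ii), let $C_\kappa$ denote constants that depend on $\kappa$ but not on $k$ or the steplengths. Suppose that $x_1,\dots,x_k$ lie in the smaller ball. Theorem 3.3 gives

$$\sum_{j<k}(\sigma_j+\delta_j)\le C_\kappa,\qquad\|B_j\|+\|B_j^{-1}\|\le C_\kappa\quad(j\le k).$$

By (2.1), $R_j$ and $\|e_j\|$ are then equivalent up to factors $C_\kappa$, and $\|d_j\|\le C_\kappa\|e_j\|$. At most $C_\kappa$ indices $j<k$ have $\delta_j>1$, and for each of them $R_{j+1}\le C_\kappa R_j$. For the others, (3.7) gives $R_{j+1}\le e^{C_1(\delta_j+\sigma_j)}R_j$. Hence $\|e_k\|\le C_\kappa\|e_1\|$, and so

$$\|e_{k+1}\|\le\|e_k\|+\|d_k\|\le C_\kappa\|e_1\|.$$

With this last constant, taken to be at least one, set $\epsilon_\kappa=\epsilon/C_\kappa$. The result follows by induction. □

## 6. Superlinear Convergence

The rule (2.5) may settle on a weight too small to guarantee unit steps. We show that convergence is superlinear even then. The second assertion below is essentially Theorem 5.3 of Byrd and Nocedal (1988), which rests on Powell (1978). We include it because it follows from the same calculation.

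**Theorem 6.1** *Suppose that Algorithm 2.1 with Fletcher's function converges regularly to $x_*$, with final weight $\nu$. Then there is an integer $N$, depending on the run, such that*

$$\|x_{k+N}-x_*\|/\|x_k-x_*\|\to0.$$

*Moreover there is $\nu_*$, depending only on $f,c,x_*,\eta$, such that if $\nu\ge\nu_*$, then $\alpha_k=1$ for all large $k$ and one may take $N=2$.*

**Proof:** Let $Y=I-Z_*Z_*^T$ and $J=-Z_*G_*^{-1}Z_*^TW_*Y$, so that $J^2=0$ and $A_*^TJ=0$. We have $\|d_k\|\le C'\|e_k\|$. Up to terms $o(\|e_k\|)$, Taylor's theorem and (3.11) give

$$v_k=-Ye_k,\qquad r_k=Z_*^TW_*e_k,\qquad h_k=-Z_*G_*^{-1}r_k.$$

Hence $e_k+d_k=Je_k+o(\|e_k\|)$, and

$$e_{k+1}=[(1-\alpha_k)I+\alpha_kJ]e_k+o(\|e_k\|).\tag{6.1}$$

Write $D_k=D\Phi_\nu(x_k;d_k)$. By (2.6) and (2.1), $D_k\le-b'\|e_k\|^2$. We have $\nabla\Phi_\nu(x_*)=0$ and $\nabla^2\Phi_\nu(x_*)=M+\nu A_*A_*^T$, where $M=\nabla^2\Phi_0(x_*)$. Expanding about $x_*$,

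$$\Phi_\nu(x_k+d_k)-\Phi_\nu(x_k)-\eta D_k=\left(\tfrac12-\eta\right)D_k+\tfrac12(Je_k)^TMd_k+o(\|e_k\|^2).\tag{6.2}$$

There is therefore $\epsilon>0$ such that, for large $k$,

$$\|Je_k\|\le\epsilon\|e_k\|\quad\Longrightarrow\quad\alpha_k=1.\tag{6.3}$$

Let $\underline\alpha=\inf\alpha_k$ and fix $N>2+2/(\epsilon\underline\alpha)$. Suppose that $\|e_{k+N}\|/\|e_k\|$ does not tend to zero. By (6.1), there is a subsequence along which $e_{k+i}/\|e_k\|\to w_i$ and $\alpha_{k+i}\to a_i\in[\underline\alpha,1]$ for $0\le i\le N$, with

$$w_{i+1}=[(1-a_i)I+a_iJ]w_i\quad(i<N),\qquad w_N\ne0.$$

Thus no $w_i$ vanishes. By (6.3), $a_i=1$ whenever $\|Jw_i\|<\epsilon\|w_i\|$.

If $a_i=1$ for some $i\le N-2$, then $Jw_{i+1}=0$. This gives $a_{i+1}=1$ and $w_{i+2}=0$, which is impossible. So for all $i\le N-2$ we have $a_i<1$ and $\|w_i\|\le\|Jw_i\|/\epsilon$. Since $J^2=0$, the vector $w_{N-2}$ is a positive multiple of $w_0+\theta Jw_0$, where

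$$\theta=\sum_{i<N-2}\frac{a_i}{1-a_i}\ge(N-2)\underline\alpha.$$

The cases $i=0$ and $i=N-2$ show that $\|w_0\|$ and $\|w_0+\theta Jw_0\|$ are both at most $\|Jw_0\|/\epsilon$. Hence $Jw_0\ne0$ and $\theta\le2/\epsilon$, contrary to the choice of $N$.

For the second assertion, let $C$ depend only on $f,c,x_*$. We have $\|Je_k\|\le C\|c_k\|+o(\|e_k\|)$, and (3.11) gives $g_k^Th_k\le-\xi_{\min}(G_*)\|h_k\|^2+o(\|e_k\|^2)$. The right side of (6.2) is thus at most

$$-\left(\tfrac12-\eta\right)\left(\xi_{\min}(G_*)\|h_k\|^2+\nu\|c_k\|^2\right)+C\|c_k\|(\|h_k\|+\|c_k\|)+o(\|e_k\|^2).$$

Since $\|h_k\|+\|c_k\|\ge b'\|e_k\|$, this is eventually negative if $\nu$ exceeds a threshold $\nu_*$ of the stated kind. Then $\alpha_k=1$, and (6.1) gives $e_{k+2}=o(\|e_k\|)$. □

## 7. Summary and Conclusions.

The question of Byrd and Nocedal about Fletcher's weights has different local and global answers. Near a regular minimizer, with Lipschitz bases, the weights are bounded and the unmodified algorithm converges multi-step Q-superlinearly. No assumption on the size of the weights or on the line search is needed. Globally the weights can diverge and the method can fail, even when the reduced Hessian is positive definite. Under the hypotheses of Theorem 4.2, a vanishing bound on the steps prevents this, and for a class of curved constraints no safeguard is needed. Under Assumptions 2.1, bounded weights give convergence of the whole sequence for both merit functions, provided that the stationary cluster points are regular minimizers.

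These conclusions have a price. Our positive results use the Lipschitz condition on the bases, which Byrd and Nocedal do not need for their global and R-linear theorems. Theorem 4.1 requires the sufficient conditions at every stationary cluster point rather than at one. The radius in Theorem 5.1(ii) depends on bounds for the current matrix, whereas theirs depends on the final weight. We claim no superlinear rate for the $\ell_1$ function, which is subject to the Maratos effect. Finally, the example uses the freedom in the choice of $Z_k$, and we do not know whether the weights can diverge under Assumptions 2.1 when each basis is closest to its predecessor.
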